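# Inverse-Free Algorithms with Order-Optimal Deterministic Rates for Systems of Extended General Variational Inequalities Whose Constants Force Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system of extended general variational inequalities with six operators and, more generally, any square system of operators and projections coupled by scalar coefficients. Each operator has a prescribed Lipschitz bound and may have further bounds of monotonicity or cocoercivity type. From these constants we define a margin $t^*$, which is positive exactly when the constants force uniqueness of the solution. In that case a solution exists, and a Gauss-Seidel type algorithm that inverts no nonlinear operator converges linearly. For every choice of the constants with $0<t^*<\infty$, the best worst-case asymptotic convergence factor of deterministic methods, per parallel round of evaluations in infinite dimension, lies between $e^{-3t^*}$ and $e^{-t^*/48}$. It equals $e^{-t^*}$ when each operator is subject to a single bound.

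**Keywords:** variational inequalities, projection method, linear convergence, lower bounds.

## 1 Introduction

Projection methods have accompanied variational inequalities since the work of Stampacchia [17]. For systems in which the unknowns enter the constraints through nonlinear operators, the parallel method of Yang et al. [18] needs the inverses of these operators. Noor et al. [10] avoided the inverses by a Gauss-Seidel iteration for six strongly monotone Lipschitz operators. Kim [3] extended their analysis to relaxed cocoercive operators, and Benhadid [1] corrected related work on systems. The conditions in this literature are sufficient conditions, and those of the main theorem of [10] are incomplete, see Example 2.

Recently, Qu, Wu and Chaffey [13] obtained a necessary and sufficient gain condition for a particular resolvent scheme for composed monotone operators. Miller et al. [7] synthesized algorithms with certified rates for composite optimization. Park and Ryu [11] determined the exact complexity of finding the fixed point of a single contraction. We know of no result that gives the best rate of all methods for an arbitrary coupled system and an arbitrary choice of its constants.

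In this paper, we replace the convergence conditions of [10] by the weakest condition on the constants that can give convergence to a prescribed solution, namely that they exclude two distinct solutions. Under this condition we prove existence and construct a linearly convergent inverse-free algorithm, whose coefficients are computed from the constants.

We then compare its rate with that of every deterministic method, in infinite dimension and per parallel round of evaluations. The exponent is optimal up to an absolute factor *for each choice of the constants separately*. The proof in [10] uses one Lipschitz-type bound for each operator. For hypotheses of that kind our upper and lower rates coincide, and the optimal factor is a root of an explicit quartic. These results are Theorem 3 and Corollary 1.

Several tools are borrowed.

- The planar description of hypotheses is the scaled relative graph of Ryu, Hannah and Yin [15].
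- The multipliers come from the lossless S-procedure of robust control [6]; see [4] for the use of quadratic constraints in the analysis of algorithms. For Lipschitz bounds alone, the uniqueness criterion is a form of the scaled small gain theorem.
- Our coordinates for projections are those of Minty [8] and of Peaceman-Rachford splitting [5,2].
- The treatment of inexact inverses is in the spirit of Solodov and Svaiter [16].
- Chain instances and resisting oracles go back to Nemirovsky and Yudin [9]. Measuring complexity by a distance to ill-posedness follows Renegar [14].

Our contribution is the margin $t^*$ and the two matching constructions in Lemmas 4 and 6.

## 2 Preliminaries and Basic Results

Let $\mathcal H$ be a real Hilbert space, let $\Omega_1,\Omega_2\subset\mathcal H$ be nonempty, closed and convex, and let $\rho_1,\rho_2>0$. Given $T_i,g_i,h_i:\mathcal H\to\mathcal H$, we seek $x,y$ with $h_1(y)\in\Omega_1$, $h_2(x)\in\Omega_2$ and

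$$
\begin{aligned}
\langle\rho_1T_1x+h_1(y)-g_1(x),\,p-h_1(y)\rangle&\ge0\quad\forall p\in\Omega_1,\\
\langle\rho_2T_2y+h_2(x)-g_2(y),\,p-h_2(x)\rangle&\ge0\quad\forall p\in\Omega_2.
\end{aligned}\tag{1}
$$

This is system (7) of [10], to which the convergence theorems there refer. The test points are written there as values of $g_i$. This makes no difference, since strongly monotone Lipschitz operators are onto. By the characterization of the projection, (1) is equivalent to

$$
\tilde x=g_1(x)-\rho_1T_1x,\quad \tilde y=g_2(y)-\rho_2T_2y,\quad h_1(y)=P_{\Omega_1}\tilde x,\quad h_2(x)=P_{\Omega_2}\tilde y.\tag{2}
$$

We treat the more general problem of finding $u\in\mathcal H^d$ and $v\in\mathcal H^m$, where $d,m\ge1$, such that

$$
Au+Bv=w,\qquad v_k=f_k((Cu)_k),\quad k=1,\dots,m.\tag{3}
$$

Here $A,B,C$ are real matrices of sizes $d\times d$, $d\times m$, $m\times d$, and $w\in\mathcal H^d$ is given. Some special cases follow.

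**I.** System (2) has $u=(x,y,\tilde x,\tilde y)$ and $m=8$. The maps $f_k$ are the six operators and the two projections.

**II.** A single extended general variational inequality $h(x)=P_\Omega[g(x)-\rho Tx]$ has $d=2$ and $m=4$.

**III.** Finite systems $h_i(x_i)=P_{\Omega_i}[\sum_jT_{ij}x_j]$ are included, with any coupling pattern.

Each index $k$ is of one of two kinds. At a *projection index*, $f_k$ is the projection onto an arbitrary nonempty closed convex set. A pair of vectors $(\xi,v)$ is then called *admissible* if $\langle v,\xi-v\rangle\ge0$. At an *operator index*, we are given finitely many inequalities

$$
\kappa_0\|\xi\|^2+\kappa_1\langle\xi,v\rangle\ge\kappa_2\|v\|^2,\qquad\kappa_2\ge0,\tag{4}
$$

at least one of which has $\kappa_2>0$. A pair is *admissible* if it satisfies all of them.

We require every increment $(x-x',f_k(x)-f_k(x'))$ to be admissible, which is automatic for projections. Strong monotonicity, Lipschitz continuity and cocoercivity have the form (4). So does the lower bound on $\langle\xi,v\rangle$ that follows from relaxed cocoercivity together with Lipschitz continuity.

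The matrices and these hypotheses form a *specification*. An *instance* is a choice of $\mathcal H$, of $w$, and of maps $f_k$ that obey the hypotheses. The maps are chosen independently of one another.

For an operator index, let $D_k$ be the set of $\zeta\in\mathbb C$ such that $\kappa_0+\kappa_1\operatorname{Re}\zeta\ge\kappa_2|\zeta|^2$ for all the given inequalities. We assume that it is nonempty. It is compact, convex and symmetric about $\mathbb R$. If $\xi\ne0$ and a plane containing $\xi,v$ is identified with $\mathbb C$, admissibility means $v/\xi\in D_k$. The specification is *circular* if every $D_k$ is a disc, as happens when each operator has a single inequality. We write $\mathbb B$ for the closed unit disc.

**Lemma 1.** *Let $c_k+\eta_k\mathbb B$ be the smallest disc containing $D_k$. Then $c_k\in\mathbb R$ and $c_k\pm i\eta_k\in D_k$.*

*Proof.* The smallest disc is unique, so its center is real. Its boundary contains a point of $D_k$ with real part at most $c_k$ and one with real part at least $c_k$. Otherwise a small shift of the center would allow a smaller radius. On the boundary, $|\zeta|^2$ is an affine function of $\operatorname{Re}\zeta$. Hence each inequality defining $D_k$ holds at all boundary points with intermediate real part. ∎

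For an $\alpha$-strongly monotone, $\beta$-Lipschitz operator, $c_k=\alpha$ and $\eta_k=\sqrt{\beta^2-\alpha^2}$.

If $\eta_k=0$, then $f_k=c_kI+f_k(0)$. One evaluation identifies such a map, and we absorb it into $A$ and $w$. The instances constructed in Lemma 2 and Theorem 2 have $w=0$, so they remain instances of the original problem.

**Definition 1.** Let $t\ge0$. At an operator index, $(\xi,v)$ is *$t$-admissible* if there is an admissible pair $(\xi,v^0)$ with

$$\|v-v^0\|\le(e^t-1)\eta_k\|\xi\|.$$

At a projection index, it is *$t$-admissible* if

$$\langle v,\xi-v\rangle\ge-\tanh t\,\|v\|\,\|\xi-v\|.$$

In the first case we may project $v^0$ onto the span of $\xi$ and $v$, because $\kappa_2\ge0$. Thus $t$-admissibility depends only on the Gram matrix of the pair. It is preserved by scaling and by orthogonal direct sums; for projections the latter follows from the Cauchy-Schwarz inequality. In finite dimension it is a closed condition on $(t,\xi,v)$. It weakens as $t$ increases, and it forces $v=0$ when $\xi=0$.

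**Definition 2.** A *$t$-null tuple* is a nonzero $(s,v)\in E^d\times E^m$, with $E$ a real Hilbert space, such that $As+Bv=0$ and every pair $((Cs)_k,v_k)$ is $t$-admissible. The *margin* of the specification is

$$t^*=\inf\{t\ge0:\text{a }t\text{-null tuple exists}\}\in[0,\infty].$$

A null tuple has $s\neq0$. We can always take $E=\mathbb R^{d+m}$, so by compactness a finite infimum is attained. For fixed $t$, the existence of a null tuple is a semidefinite feasibility problem in the Gram matrix of the vectors $s_j,v_k,v_k^0$. Its size does not depend on $\mathcal H$.

Replacing $f_k$ by $(f_k-c_kI)/\eta_k$ and adjusting $A,B$ changes neither $u$ nor $t^*$. In Lemma 2 and in the proofs of Section 4 we therefore assume that

$$
[-i,i]\subset D_k\subset\mathbb B,\qquad\eta_k=1.\tag{5}
$$

**Lemma 2.** *If $t^*=0$, some finite-dimensional instance has two solutions.*

*Proof.* Take a $0$-null tuple in $\mathbb R^{d+m}$, and put $\xi=Cs$ and $w=0$. At a projection index use the segment $[0,v_k]$. The projection of $\xi_k$ onto it is $v_k$. At an operator index with $\xi_k\ne0$, let $f_k$ be multiplication by $v_k/\xi_k$ on a plane containing both vectors, and zero on its orthogonal complement. If $\xi_k=0$, let $f_k=0$. These maps obey the hypotheses, and both $(0,0)$ and $(s,v)$ solve (3). ∎

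**Definition 3.** A *deterministic method* knows the specification and $w$. In each *round* it evaluates the maps $f_k$ at finitely many points, chosen from the answers of earlier rounds. After $N$ rounds it returns a point of $\mathcal H^d$. For a fixed $\mathcal H$ and a specification whose instances are uniquely solvable, $\mathcal E_N$ denotes the infimum, over these methods, of the worst error in $u$ on instances whose solution satisfies $\|(u^*,v^*)\|\le1$.

We also use the S-lemma [12]: if $q,q'$ are real quadratic forms, $q'$ takes a positive value, and $q'\ge0$ implies $q\ge0$, then $q\ge\mu q'$ for some $\mu\ge0$.

## 3 Applications

In this section, we examine the margin for several classes of systems (1). The components of $s$ are denoted by $x,y,\tilde x,\tilde y$.

If $(\xi,p)$ is $t$-admissible at a projection index and $\nu=\xi-p$, then

$$
\|\xi\|^2\ge\|p\|^2-2\tanh t\,\|p\|\|\nu\|+\|\nu\|^2\ge\|p\|^2/\cosh^2t.\tag{6}
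$$

For a given $p$, equality can be attained in any plane containing $p$.

**Example 1.** The proof of [10, Theorem 4] uses the hypotheses on the operators only through the following consequence:

$$
I-g_i,\quad I-h_i,\quad I-\rho_iT_i\quad\text{are Lipschitz with constants}\quad\theta_{g_i},\ \theta_{h_i},\ \theta_{T_i}.\tag{7}
$$

This is a circular specification. Put $\ell_i=\theta_{g_i}+\theta_{T_i}$, and assume $\ell_i>0$ and $\theta_{h_i}<1$.

Let $r=e^{-t}>\max_i\theta_{h_i}$. The conditions of Definition 2 that come from the first inequality of (1) say that, for some $p$,

$$\|\tilde x\|\le\ell_1\|x\|/r,\qquad\|p-y\|\le\theta_{h_1}\|y\|/r,$$

and that $(\tilde x,p)$ is $t$-admissible for a projection. By (6), such $\tilde x,p$ exist exactly when

$$(r-\theta_{h_1})\|y\|\le\ell_1\cosh t\,\|x\|.$$

The second inequality of (1) gives the symmetric condition. Hence a $t$-null tuple exists exactly when $(r-\theta_{h_1})(r-\theta_{h_2})\le\ell_1\ell_2\cosh^2t$. The left side decreases in $t$ and the right side increases. Therefore $t^*>0$ if and only if

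$$
\ell_1\ell_2<(1-\theta_{h_1})(1-\theta_{h_2}).\tag{8}
$$

In that case $e^{-t^*}$ is the unique root in $(\max_i\theta_{h_i},1)$ of

$$
4r^2(r-\theta_{h_1})(r-\theta_{h_2})=\ell_1\ell_2(1+r^2)^2.\tag{9}
$$

**Example 2.** The conditions printed in [10, Theorem 4] put no upper bound on $\theta_{g_2}$, and they do not imply convergence. Take $\mathcal H=\Omega_1=\Omega_2=\mathbb R$, $g_2=5I$, the other five operators equal to $I$, $\rho_1=\frac12$ and $\rho_2=1$. With both relaxation parameters equal to one, all the printed conditions hold. The iteration is $y_{n+1}=x_n/2$, $x_{n+1}=4y_{n+1}$, which diverges for $x_0\ne0$. Some condition such as (8) is therefore needed there.

**Example 3.** The full monotonicity and Lipschitz constants give a much larger region than (8). Let $h_1=h_2=T_1=g_2=I$, $g_1=2I$, $\rho_1=1$ and $\rho_2=\rho$. Let $T_2$ be $\alpha$-strongly monotone and $\beta$-Lipschitz. A $0$-null tuple, with entry $v$ for $T_2$, satisfies

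$$\langle x-y,y\rangle\ge0,\qquad\langle y-\rho v-x,x\rangle\ge0.$$

If $y=0$, the whole tuple vanishes. So let $\|y\|=1$, and write $x=ay+x'$ and $v=by+v'$ with $x',v'\perp y$. Then $a\ge1$, $b\ge\alpha$, and

$$\rho\alpha\le a(a-1+\rho b)\le-\rho\langle v',x'\rangle-\|x'\|^2\le\rho^2(\beta^2-\alpha^2)/4.$$

Conversely, if the outer inequality holds, the choice $a=1$, $b=\alpha$, $\|v'\|^2=\beta^2-\alpha^2$, $x'=-\rho v'/2$ gives a null tuple. Thus

$$t^*>0\iff\rho(\beta^2-\alpha^2)<4\alpha.$$

The condition $\theta_{T_2}<1$ of [10] requires $\rho\beta^2<2\alpha$. In our region the Lipschitz constant of $I-\rho T_2$ can be arbitrarily large.

## 4 Main Results

In this section, we first rewrite (3) as a fixed point problem in suitable coordinates. We then state the algorithm, prove its convergence, and establish the lower bound. Until the end of Theorem 1, we fix $0<t<t^*$.

By a *form* we mean an expression $\alpha\|\xi\|^2+2\beta\langle\xi,v\rangle+\gamma\|v\|^2$. An inequality between forms holds for all vectors if it holds for all real scalars.

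**Lemma 3.** *There are forms $q_k$ and $\epsilon>0$ such that $q_k(\xi,v)\ge\epsilon(\|\xi\|^2+\|v\|^2)$ on $t$-admissible pairs, and*

$$
\sum_kq_k((Cs)_k,v_k)<0\quad\text{whenever }As+Bv=0,\ (s,v)\ne0.\tag{10}
$$

*Proof.* The Gram matrices of the $t$-admissible pairs at index $k$ form a closed convex cone $\mathcal K_k$. Let $\mathcal L$ be the set of $m$-tuples of Gram matrices of $((Cs)_k,v_k)$, taken over all vector tuples with $As+Bv=0$ and $\|(s,v)\|=1$. It is convex by direct sums, and it is compact because the vectors can be taken in $\mathbb R^{d+m}$.

Since $t<t^*$, the set $\mathcal L$ is disjoint from $\prod_k\mathcal K_k$. Strict separation gives a linear functional that is nonnegative on this cone and has a negative maximum on $\mathcal L$. Its components are forms. Add $\epsilon(\|\xi\|^2+\|v\|^2)$ to each of them, with $\epsilon$ small. ∎

We distinguish three cases, each with a number $\theta<1$:

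- **(a)** $t\le1$ and $\theta^2=1-t/4$;
- **(b)** $t>1$ and $\theta=e^{-t/2}$;
- **(c)** the specification is circular and $\theta=e^{-t}$.

**Lemma 4.** *In each case there are real linear combinations $a_k,b_k,z_k$ of $\xi$ and $v$, depending only on the specification and $t$, with the following properties.*

1. *The combinations $a_k,b_k$ are linearly independent, and $\|a_k\|^2-\|b_k\|^2\le q_k$.*
2. *On admissible pairs, $\|b_k\|\le\theta\|a_k\|$ and $\|a_k-z_k\|\le\frac13\|z_k\|$. In cases (b) and (c), $a_k=z_k$.*
3. *In every instance, $z_k$ maps the graph of $f_k$ bijectively onto $\mathcal H$. The graph point with a given $z_k$ is found by one evaluation of $f_k$.*

*Proof.* We omit the index $k$.

*Projection indices.* Put $p=v$ and $\nu=\xi-v$, and write $q=\alpha\|p\|^2+2\beta\langle p,\nu\rangle+\gamma\|\nu\|^2$. Testing with $\nu=0$ and with $p=0$ gives $\alpha,\gamma>0$. Testing with $\|p\|=\sqrt\gamma$, $\|\nu\|=\sqrt\alpha$ and cosines $1$ and $-\tanh t$ gives

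$$\beta>-\sqrt{\alpha\gamma},\qquad\beta\tanh t<\sqrt{\alpha\gamma}.$$

We take

$$a=z=\mu_1p+\mu_2\nu,\qquad b=e^{-t}(\mu_1p-\mu_2\nu),\qquad\mu_1,\mu_2>0.$$

If $\beta\le0$, then $q$ is positive definite, and small $\mu_1,\mu_2$ give property 1. If $\beta>0$, decrease $\alpha$ until $\sqrt{\alpha\gamma}=\beta\tanh t$, and set $\mu_1^2=\alpha/(1-e^{-2t})$ and $\mu_2^2=\gamma/(1-e^{-2t})$. Then $\|a\|^2-\|b\|^2$ equals the decreased form.

On admissible pairs $\langle p,\nu\rangle\ge0$, so $\|b\|\le e^{-t}\|a\|$. In all three cases $e^{-t}\le\theta$.

On the graph of $P_\Omega$, the vector $\nu$ ranges over the normal cone of $\Omega$ at $p$. Since this is a cone, the unique graph point with a given $z$ has $p=P_\Omega(z/\mu_1)$ and $\nu=(z-\mu_1p)/\mu_2$.

*Operator indices, cases (b) and (c).* Every pair with $\theta\|v\|\le\|\xi\|$ is $t$-admissible. In case (c) this holds because $D=\mathbb B$. In case (b) it holds because $0\in D$ and $e^t-1\ge e^{t/2}$.

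Apply the S-lemma to $q-\epsilon(\xi^2+v^2)$ and $\xi^2-\theta^2v^2$ on $\mathbb R^2$. If the multiplier is $\mu_0\geq0$, then

$$q\ge\mu^2(\|\xi\|^2-\theta^2\|v\|^2),\qquad\mu^2=\mu_0+\epsilon>0.$$

Take $a=z=\mu\xi$ and $b=\mu\theta v$. Admissible pairs have $\|v\|\le\|\xi\|$, so all three properties hold.

*Operator indices, case (a).* Write $q=\alpha\|\xi\|^2+2\beta\langle\xi,v\rangle+\gamma\|v\|^2$. Since $t\le e^t-1$, the function $\phi(\zeta)=\alpha+2\beta\operatorname{Re}\zeta+\gamma|\zeta|^2$ is positive on $D'=D+t\mathbb B$. We first decrease $q$, keeping this positivity, until $\gamma<0$.

If $\gamma>0$, let $x_0$ minimize $\phi$ on the interval $D'\cap\mathbb R=\operatorname{Re}D'$. Subtracting $\gamma\|v-x_0\xi\|^2$ from $q$ replaces $\phi$ by

$$\phi(x_0)+\phi'(x_0)(\operatorname{Re}\zeta-x_0),$$

which is at least $\phi(x_0)>0$ on $D'$. So we may assume $\gamma\le0$. As $D'$ is compact, we may also subtract a small multiple of $\|v\|^2$. Completing the square now gives

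$$q\ge\mu^2\big(r^2\|\xi\|^2-\|v-c\xi\|^2\big),\qquad \mu>0,\quad c\in\mathbb R,\quad D'\subset c+r\mathbb B.$$

Decrease $r$ to $t+\max_{\zeta\in D}|\zeta-c|$. Changing the sign of $v$ if necessary, assume $c\ge0$. By (5),

$$r\ge1+t\ge2t,\qquad0\le r-c\le2.$$

Put $\kappa=r/(r+3)$ and $\mu'=\mu/\sqrt{1-\kappa^2}$, and define

$$a=\mu'\big(r\xi+\kappa(v-c\xi)\big),\qquad b=\mu'\big(\kappa r\xi+v-c\xi\big),\qquad z=\mu'(r-\kappa c)\xi.$$

Then $\|a\|^2-\|b\|^2=\mu^2(r^2\|\xi\|^2-\|v-c\xi\|^2)$, which gives property 1. Also

$$r-\kappa c=\kappa(3+r-c)\in[3\kappa,5\kappa],$$

so $z$ is a nonzero multiple of $\xi$. This gives property 3.

On admissible pairs, $\|v\|\le\|\xi\|$ and $\|v-c\xi\|\le(r-t)\|\xi\|$. Hence $\|a-z\|=\mu'\kappa\|v\|\le\frac13\|z\|$, and

$$\|a\|^2\le\frac{36\kappa^2\mu^2}{1-\kappa^2}\|\xi\|^2=\frac{36r^2\mu^2}{6r+9}\|\xi\|^2\le6r\mu^2\|\xi\|^2.$$

Consequently

$$\|a\|^2-\|b\|^2\ge\mu^2t(2r-t)\|\xi\|^2\ge\tfrac32tr\mu^2\|\xi\|^2\ge\tfrac t4\|a\|^2.$$

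This proves property 2. ∎

For $z\in\mathcal H^m$, let $\hat a(z)$ and $\hat b(z)$ collect the coordinates $a_k$ and $b_k$ of the graph points with coordinates $z_k$. One round computes both. By Lemma 4,

$$
\|\hat b(z)-\hat b(z')\|\le\theta\|\hat a(z)-\hat a(z')\|,\qquad \hat a-I\ \text{ is }\tfrac13\text{-Lipschitz}.\tag{11}
$$

**Lemma 5.** *There are real matrices $S,S',U,U'$, depending only on the specification and $t$, with operator norm $\|S\|\le1$, such that the solutions of (3) correspond bijectively to the zeros of*

$$G(z)=\hat a(z)-S\hat b(z)-S'w.$$

*The correspondence satisfies $u=U\hat b(z)+U'w$.*

*Proof.* For scalar $(u,v)\in\mathbb R^{d+m}$, let $a,b\in\mathbb R^m$ be the coordinates of the pairs $((Cu)_k,v_k)$. If $Au+Bv=0$ and $(u,v)\ne0$, then (10) and Lemma 4 give $\|a\|<\|b\|$. Thus the square linear map $(u,v)\mapsto(Au+Bv,b)$ is injective, hence invertible. Writing $w=Au+Bv$, we obtain identities

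$$u=Ub+U'w,\qquad a=Sb+S'w,$$

with $\|S\|\le1$. They remain valid for vectors in $\mathcal H$.

A solution of (3) therefore gives a zero of $G$. Conversely, let $G(z)=0$, and take the unique $(u,v)$ with $Au+Bv=w$ and $b=\hat b(z)$. Then $a=\hat a(z)$. Since $a_k,b_k$ are independent, $((Cu)_k,v_k)$ is the graph point with coordinate $z_k$. So (3) holds. ∎

This formulation leads to the following scheme.

**Algorithm 1.** Put $z^0=0$ and $\omega^0=\hat a(z^0)$. For relaxation parameters $\lambda_n\ge0$, compute

$$
\begin{aligned}
\omega^{n+1}&=\omega^n-\lambda_nG(z^n),\\
z^{n+1}&=z^n-\hat a(z^n)+\omega^{n+1}.
\end{aligned}
$$

The approximate solution is $u^n=U\hat b(z^n)+U'w$.

Each iteration evaluates every operator and every projection once. The second line uses the new value $\omega^{n+1}$, and it avoids the inverse of $\hat a$ by the device used for $h_i$ in [10].

In the special case $\hat a=I$ and $\lambda_n=1$, Algorithm 1 reduces to

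$$
z^{n+1}=S\hat b(z^n)+S'w.\tag{12}
$$

**Theorem 1.** *Let $0<t<t^*$. Every instance, in any real Hilbert space, has exactly one solution $(u^*,v^*)$. There is a constant $K$, depending only on the specification and $t$, such that*

$$\|u^n-u^*\|\le K\,r_n\,\|(u^*,v^*)\|,$$

*where*

- *in case (a), $r_n=\exp\big(-\frac t{16}\sum_{j<n}\lambda_j\big)$ for any $\lambda_j\in[0,\frac13]$;*
- *in cases (b) and (c), $r_n=\theta^n$ for $\lambda_j=1$.*

*In particular, in case (a), $u^n\to u^*$ whenever $\sum_j\lambda_j=\infty$.*

*Proof.* By (11) and the contraction principle, $\hat a$ is a bijection. The map $a\mapsto S\hat b(\hat a^{-1}(a))+S'w$ is a $\theta$-contraction. Hence $G$ has exactly one zero $z^*$, and Lemma 5 gives existence and uniqueness.

The vector $z^*$ is a fixed linear function of $(u^*,v^*)$. With $a^*=\hat a(z^*)$ and $\Delta_n=\hat a(z^n)-a^*$, we have

$$
\|u^n-u^*\|\le\|U\|\,\|\Delta_n\|.\tag{13}
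$$

In cases (b) and (c), iteration (12) gives $\|\Delta_n\|\le\theta^n\|z^*\|$, which proves the claim.

In case (a), put $\sigma=t/4$, $G_n=G(z^n)$, $\varepsilon_n=\hat a(z^n)-\omega^n$ and

$$V_n=\|\omega^n-a^*\|^2+\|\varepsilon_n\|^2.$$

Since $\Delta_n-G_n=S(\hat b(z^n)-\hat b(z^*))$, inequality (11) gives $\|\Delta_n-G_n\|^2\le(1-\sigma)\|\Delta_n\|^2$. That is,

$$
2\langle G_n,\Delta_n\rangle\ge\|G_n\|^2+\sigma\|\Delta_n\|^2.\tag{14}
$$

The algorithm gives

$$z^{n+1}-z^n=-(\varepsilon_n+\lambda_nG_n),\qquad\varepsilon_{n+1}=(\hat a-I)(z^{n+1})-(\hat a-I)(z^n).$$

Hence $\|\varepsilon_{n+1}\|\le\frac13\|\varepsilon_n+\lambda_nG_n\|$. Expanding the square of $\omega^{n+1}-a^*=\Delta_n-\varepsilon_n-\lambda_nG_n$ and using (14), we get

$$V_{n+1}\le V_n-\lambda_n\sigma\|\Delta_n\|^2-\lambda_n\|G_n\|^2-2\|\varepsilon_n\|^2+\tfrac{10}9\|\varepsilon_n+\lambda_nG_n\|^2.$$

By the Cauchy-Schwarz inequality,

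$$\|\varepsilon_n+\lambda_nG_n\|^2\le\big(\tfrac59+\lambda_n\big)\big(\tfrac95\|\varepsilon_n\|^2+\lambda_n\|G_n\|^2\big).$$

Since $\frac{10}9(\frac59+\lambda_n)\le\frac{80}{81}$, it follows that

$$V_{n+1}\le V_n-\lambda_n\sigma\|\Delta_n\|^2-\tfrac15\|\varepsilon_n\|^2.$$

Now $V_n\le2\|\Delta_n\|^2+3\|\varepsilon_n\|^2$ and $\frac32\lambda_n\sigma\le\frac18$. Therefore

$$V_{n+1}\le(1-\lambda_nt/8)\,V_n.$$

Finally, $\|\Delta_n\|^2\le2V_n$ and $\sqrt{V_0}=\|\hat a(0)-\hat a(z^*)\|\le\frac43\|z^*\|$. The claim follows from (13). ∎

We turn to the lower bound. The idea is to spread a null tuple along a geometric sequence, where it becomes the solution of a true instance.

Let $E=\mathbb R^{d+m}$ and $\mathcal X=\ell^2(\mathbb N_0;E)$. Let $\mathcal X_n$ consist of the sequences supported on the levels $j<n$, so that $\mathcal X_0=\{0\}$. Given $t>0$, put $\tau=t$ for a circular specification and $\tau=3t$ otherwise. For $\xi\in E$, write $\xi^\sharp=(e^{-\tau j}\xi)_{j\ge0}$.

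**Lemma 6.** *If $(\xi,v)\in E^2$ is $t$-admissible at index $k$, there is a map $f:\mathcal X\to\mathcal X$ obeying the hypothesis at that index such that*

$$f(\xi^\sharp)=v^\sharp,\qquad f(\mathcal X_n)\subset\mathcal X_{n+1}\quad(n\ge0).$$

*Proof. Projection indices.* Put $p=v$ and $\nu=\xi-v$. We first find an orthogonal splitting $E=E'\oplus E''$ for which the components of $p$ and $\nu$ satisfy

$$
\langle p',\nu'\rangle+e^{-2\tau}\langle p'',\nu''\rangle\ge0.\tag{15}
$$

If $\langle p,\nu\rangle\ge0$, take $E''=\{0\}$. Otherwise let $E''$ be spanned by $p/\|p\|-\nu/\|\nu\|$. If $\gamma$ is the cosine of the angle between $p$ and $\nu$, the left side of (15) equals

$$\tfrac12\|p\|\|\nu\|\big(1+\gamma-e^{-2\tau}(1-\gamma)\big).$$

This is nonnegative because $\gamma\ge-\tanh\tau$.

With subscripts denoting levels, write

$$\mathcal X=E''_0\oplus\bigoplus_{j\ge0}(E'_j\oplus E''_{j+1}).$$

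Let $p_j,\nu_j$ be the components of $p^\sharp,\nu^\sharp$ in $E'_j\oplus E''_{j+1}$. By (15), $\langle p_j,\nu_j\rangle\ge0$. Let $f$ be the projection onto the closed convex set $\{p''\}\times\prod_j[0,p_j]$. It acts block by block. In block $j$ it sends $p_j+\nu_j$ to $p_j$ and $0$ to $0$. Both assertions follow.

*Operator indices.* If $\xi=0$, take $f=0$. Otherwise identify a plane containing $\xi,v$ with $\mathbb C$ so that $\xi$ is real and positive. Put $\chi=v/\xi$, and let $\zeta$ be the point of $D=D_k$ nearest to $\chi$. Then $|\chi-\zeta|\le e^t-1$. We claim that there is $\zeta'\in D$ for which $\delta=(\zeta-\zeta')/2$ satisfies

$$
|\chi-\zeta-(\cosh\tau-1)\delta|\le|\delta|\sinh\tau.\tag{16}
$$

In the circular case, take $\zeta'=\zeta=\chi$ if $|\chi|\le1$. Otherwise take $\zeta'=-\zeta$. Then (16) reads $e^{-\tau}\le|\chi|\le e^\tau$, which holds.

In the general case, choose $\zeta'\in\{i,-i\}$ with $|\delta|\ge\frac12$. Since $\zeta$ is the nearest point of a convex set, $\operatorname{Re}((\chi-\zeta)\bar\delta)\ge0$. So the square of the left side of (16) is at most

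$$(e^t-1)^2+(\cosh\tau-1)^2|\delta|^2.$$

As $\sinh^2\tau-(\cosh\tau-1)^2=4\sinh^2(\tau/2)$, it suffices to show $e^t-1\le\sinh(3t/2)$. Both sides vanish at $0$. With $x=e^{t/2}$, the derivative of the right side divided by that of the left is

$$\tfrac34(x+x^{-5})\ge\tfrac92\,5^{-5/6}>1,$$

by the arithmetic-geometric mean inequality. This proves (16).

Put $\mu=(\zeta+\zeta')/2$. By (16), there is $\psi\in\mathbb C$ with

$$
\chi=\mu+\delta\cosh\tau+\psi\sinh\tau,\qquad|\psi|\le|\delta|.\tag{17}
$$

Regard $\ell^2(\mathbb Z;\mathbb C)$ as a real Hilbert space. Let $(Zx)_j=x_{j-1}$, $\mathsf C=(Z+Z^{-1})/2$ and $\mathsf S=(Z-Z^{-1})/2$. Define

$$F=M+Y,\qquad M=\mu I+\delta\mathsf C,\qquad Yx=\psi\,\mathsf S\bar x.$$

The map $x\mapsto\psi\bar x$ is self-adjoint and commutes with the skew operator $\mathsf S$. Hence

$$Y^*=-Y,\qquad YM=M^*Y,\qquad-Y^2=|\psi|^2(I-\mathsf C^2).$$

In terms of the positive semidefinite operators $\Pi_\pm=(I\pm\mathsf C)/2$, we obtain

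$$\tfrac12(F+F^*)=\operatorname{Re}\zeta\;\Pi_++\operatorname{Re}\zeta'\;\Pi_-$$

and

$$F^*F=M^*M-Y^2\preceq(|\mu|^2+|\delta|^2)I+2\operatorname{Re}(\bar\mu\delta)\,\mathsf C=|\zeta|^2\Pi_++|\zeta'|^2\Pi_-.$$

Since $\zeta,\zeta'\in D$ and $\Pi_++\Pi_-=I$, the operator $F$ satisfies every inequality (4).

Compress $F$ to the levels $j\ge0$. This preserves (4), because $\kappa_2\ge0$. Extend the compression by zero on the sequences with values orthogonal to the chosen plane. This also preserves (4), because $0\in D$. Call the result $F_+$. It maps $\mathcal X_n$ into $\mathcal X_{n+1}$.

At the levels $j\ge1$, the operators $\mathsf C$ and $\mathsf S$ multiply the real sequence $\xi^\sharp$ by $\cosh\tau$ and $\sinh\tau$. By (17), $v^\sharp-F_+\xi^\sharp\in\mathcal X_1$. Thus $f(x)=F_+x+v^\sharp-F_+\xi^\sharp$ has the required properties. ∎

**Theorem 2.** *Let $0<t^*<\infty$ and let $\mathcal H$ be infinite-dimensional. Put $\tau=t^*$ if the specification is circular, and $\tau=3t^*$ otherwise. There is $c>0$, depending only on the specification, such that $\mathcal E_N\ge c\,e^{-\tau N}$ for all $N$.*

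*Proof.* Take a $t^*$-null tuple $(s,v)$ in $E$, scaled so that $\|(s^\sharp,v^\sharp)\|=1$. Let $f_k$ be the maps that Lemma 6 gives for the pairs $((Cs)_k,v_k)$.

For any linear isometry $Q:\mathcal X\to\mathcal H$, the maps $Qf_kQ^*$ and $w=0$ form an instance. Indeed, at an operator index we have taken a direct sum with the zero map, and at a projection index $QP_\Omega Q^*=P_{Q\Omega}$. The solution is $(u^*,v^*)=(Qs^\sharp,Qv^\sharp)$, and it is unique by Theorem 1.

Given a deterministic method, we choose the restrictions $Q_j$ of $Q$ to the levels one at a time. When the method announces the points of round $n$, choose $Q_{n-1}$ with range orthogonal to the earlier ranges and to all points announced so far.

All later ranges will be orthogonal to these points as well. So a point $x$ of round $n$ has $Q^*x\in\mathcal X_{n-1}$, and $f_k(Q^*x)\in\mathcal X_n$. The answer $Qf_k(Q^*x)$ is therefore determined by $Q_0,\dots,Q_{n-1}$, and it is consistent with all later choices.

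When the method returns $u$ after $N$ rounds, choose the remaining ranges orthogonal also to the components of $u$. These choices are possible because $\mathcal H$ is infinite-dimensional. Projecting $u-u^*$ onto the ranges of the $Q_j$ with $j\ge N$ gives

$$\|u-u^*\|\ge e^{-\tau N}\|s^\sharp\|.$$

Since $s\ne0$, we may take $c=\|s^\sharp\|$. ∎

The last estimate holds for each component separately. For system (2), it therefore applies to the original unknowns $(x,y)$.

We can now state the main result.

**Theorem 3.** *Consider any specification of (3). In particular, it may be system (1) with any prescribed strong monotonicity and Lipschitz constants for the six operators.*

1. *No instance has two distinct solutions if and only if $t^*>0$. In that case every instance has exactly one solution, and Algorithm 1, with suitable constant relaxation, converges to it linearly.*
2. *If $0<t^*<\infty$ and $\mathcal H$ is infinite-dimensional, then*
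$$e^{-3t^*}\le\liminf_{N\to\infty}\mathcal E_N^{1/N}\le\limsup_{N\to\infty}\mathcal E_N^{1/N}\le e^{-t^*/48}.$$
3. *If, in addition, the specification is circular, then $\lim_{N\to\infty}\mathcal E_N^{1/N}=e^{-t^*}$.*

*Algorithm 1 achieves every factor larger than the upper bounds in parts 2 and 3.*

*Proof.* Part 1 follows from Lemma 2 and Theorem 1. The lower bounds are Theorem 2.

The point $u^n$ is available after $n+1$ rounds. For each $0<t<t^*$, Theorem 1 gives the factor $e^{-t/48}$ in case (a) with $\lambda_n=\frac13$, the factor $e^{-t/2}$ in case (b), and the factor $e^{-t}$ in case (c). Let $t$ increase to $t^*$. ∎

Theorem 3 and Example 1 give the following sharp form of the main theorem of [10].

**Corollary 1.** *Consider system (1) under the hypotheses (7), with $\theta_{h_i}<1$ and $\ell_i>0$. All such systems are uniquely solvable if and only if (8) holds. In that case the optimal worst-case asymptotic factor per round of deterministic methods, in infinite dimension, is the root of (9) in $(\max_i\theta_{h_i},1)$. Iteration (12) achieves every larger factor.*

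**Remark.** A method that makes $N$ evaluations one after another, as the sweeps of [10] do, uses at most $N$ rounds. An iteration of Algorithm 1 for system (1) costs at most eight evaluations. Hence, for each specification of (1) with $0<t^*<\infty$, the optimal number of individual evaluations needed for accuracy $\varepsilon$ by deterministic methods in infinite dimension is

$$\Theta\!\left(\frac{\ln(1/\varepsilon)}{t^*}\right)\qquad(\varepsilon\to0),$$

with absolute implied constants.

## 5 Conclusion

We have shown that, for systems of extended general variational inequalities under hypotheses of the form (4), constants that force uniqueness also give existence and a linearly convergent inverse-free algorithm. One number, the margin $t^*$, determines the best exponent of deterministic methods in infinite dimension up to an absolute factor, for every coupling and every choice of the constants. For circular specifications it determines the exponent per round exactly.

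Three questions remain open: the exact exponent for noncircular specifications, the exact exponent per individual evaluation, and the corresponding lower bounds for randomized methods.
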